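\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ev}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ve}{\mathrm{vec}}
\newcommand{\vech}{\mathrm{vech}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\avar}{\mathrm{avar}}
\newcommand{\env}{\mathit{env}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
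\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{\bf An Elementary Proof of Asymptotic Normality\\ for Enveloped Huber Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enveloped Huber regression (EHR), introduced by Zhou, Cook and Zou, fits the Huber estimating equations by the generalized method of moments under a predictor envelope constraint. Their main theorem gives the normal limit of the estimator. We give a short proof of that theorem which uses no empirical process theory, no argmax theorem and no general result on overparameterized models. Because the Huber score is piecewise linear and monotone, one inequality yields consistency, the root-$n$ rate and a linear expansion. Because the envelope is a Krylov subspace, the envelope parameterization has an explicit smooth right inverse. The Pythagorean identity then gives the limit. The proof covers heteroscedastic and heavy-tailed errors, and it does not need the compactness assumed in the original theorem.

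\vskip10pt
\noindent{\bf Keywords:} Asymptotic normality; Envelope model; Generalized method of moments; Huber regression; Krylov subspace
\end{abstract}

\section{Introduction}

Envelope methods gain efficiency by discarding variation that has no bearing on the parameter of interest. \citet{clc2010} developed them for the responses of a multivariate linear model. \citet{chs2013} treated the predictors and identified the predictor envelope with the Krylov subspace of partial least squares \citep{helland1990}. They obtained the limiting distribution of their estimator from the theory of overparameterized models in \citet{shapiro1986}, and formulas of the same type have recently been derived for grouped data \citep{osumi2026}. \citet{ding2021} replaced the likelihood by the generalized method of moments (GMM) of \citet{hansen1982} in order to envelope quantile regression. \citet{zcz2020}, abbreviated ZCZ below, used GMM to envelope the robust regression based on the loss of \citet{huber1964}.

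The main result of ZCZ, their Theorem~2, is the asymptotic normality of the enveloped Huber regression (EHR) estimator. There are two obstacles to proving it: the moment function has kinks, and the envelope coordinates are redundant. ZCZ first obtain stochastic equicontinuity from \citet{andrews1994} and \citet{pp1989}. They prove consistency by a uniform law of large numbers and a theorem of \citet{nm1994}. Two more lemmas bound a five-term remainder in the GMM criterion and establish the root-$n$ rate. The argmax theorem and Proposition~4.1 of \citet{shapiro1986} complete the argument. This is the only proof of the theorem that we have seen. Our numbering and comparisons refer to the arXiv version of ZCZ; we have not examined the proofs accompanying the journal version.

In this paper we remove each obstacle by one direct calculation. The first shows that the sample moment is of order $n^{-1/2}$ exactly when its argument is within order $n^{-1/2}$ of the truth, and that it is then asymptotically linear. This makes a separate consistency proof unnecessary. The second writes envelope coordinates as rational functions of the regression vector and the predictor covariance. What remains is a linear least squares problem. Apart from Markov's inequality, dominated convergence and Slutsky's lemma, the only probabilistic tools are the ordinary law of large numbers and central limit theorem.

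The ingredients have clear antecedents. Using monotonicity of the score to pass from a local bound to a global one is classical in robust regression; see \citet{jur1977} and \citet{ym1979}. The Krylov description of the envelope comes from \citet{helland1990} and \citet{chs2013}, and the form of the Jacobian goes back to \citet{clc2010}. Comparing an estimator with the minimizer of the linearized criterion is the device in the proof of Theorem~3.3 of \citet{pp1989}. Our contribution is to use the Krylov matrix as an explicit right inverse of the parameterization and to combine these ideas into a short proof. None of the results just cited is assumed.

Section~2 recalls the model and Section~3 the estimator. Section~4 states the theorem and compares its hypotheses with those of ZCZ. The Appendix contains the complete proofs.

\section{The Model}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. For a matrix $M$, the orthogonal projections onto $\spn(M)$ and its orthogonal complement are $\bP_M$ and $\bQ_M$, and $M^\dagger$ is the Moore--Penrose inverse. If $M$ has full column rank, then $M^\dagger=(M^\T M)^{-1}M^\T$ and $\bP_M=MM^\dagger$. A subspace $\spn(M)$ reduces a symmetric matrix $\Sigma$ if $\Sigma=\bP_M\Sigma\bP_M+\bQ_M\Sigma\bQ_M$, or equivalently if $\Sigma$ maps it into itself. The expansion and contraction matrices $E_m$ and $C_m$ are defined by $\ve(M)=E_m\vech(M)$ for symmetric $M\in\real^{m\times m}$ and $2C_m\ve(M)=\vech(M+M^\T)$ for all $M\in\real^{m\times m}$. A list of parameters is identified with the column vector obtained by stacking its members, using $\vech$ for symmetric matrices and $\ve$ for other matrices.

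\subsection{Huber regression}

Fix $k>0$. The Huber score is $\psi(r)=\max\{-k,\min(r,k)\}$, and the Huber loss is $\rho(r)=\int_0^r\psi$. We set $\psi'(r)=1\{|r|<k\}$. The observations $\bz_i=(y_i,\bx_i)$, $1\le i\le n$, are independent copies of $\bz=(y,\bx)$, where
\begin{equation}\label{model}
y=\mu^*+\bx^\T\beta^*+\epsilon,\qquad \ev[\psi(\epsilon)\mid\bx]=0,
\end{equation}
and $\bx\in\real^p$ has mean $\mu_x^*$ and covariance matrix $\Sigma_x^*\succ0$. The error may depend on $\bx$ and need not have any moments. Put $\bw=(1,\bx^\T)^\T$. The parameter is $\theta=(\mu,\beta,\Sigma_x,\mu_x)$, with true value $\theta^*$.

\subsection{Enveloped Huber Regression}

The envelope $\mathcal{E}_{\Sigma_x^*}(\beta^*)$ is the smallest subspace that contains $\beta^*$ and reduces $\Sigma_x^*$. As in ZCZ, its dimension $u\in\{1,\dots,p\}$ is taken as known. Let $\Gamma^*$ and $\Gamma_0^*$ be orthonormal basis matrices of the envelope and of its orthogonal complement. Then
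\begin{equation}\label{setup}
\beta^*=\Gamma^*\eta^*,\qquad
\Sigma_x^*=\Gamma^*\Omega^*\Gamma^{*\T}+\Gamma_0^*\Omega_0^*\Gamma_0^{*\T}
\end{equation}
with $\eta^*\in\real^u$, $\Omega^*\succ0$ and $\Omega_0^*\succ0$. When $u=p$, all terms involving $\Gamma_0$ or $\Omega_0$ are absent. The parameter values allowed by the envelope constraint form the set
\[
\cM=\{\theta:\ \Sigma_x\succeq0,\text{ and some $u$-dimensional subspace contains $\beta$ and reduces $\Sigma_x$}\}.
\]

\section{Estimation}

Define
\[
\bg(\bz;\theta)=\begin{pmatrix}
\psi(y-\mu-\bx^\T\beta)\,\bw\\
\vech\{\Sigma_x-(\bx-\mu_x)(\bx-\mu_x)^\T\}\\
\mu_x-\bx
\end{pmatrix},\qquad
G_n(\theta)=\frac1n\sum_{i=1}^n\bg(\bz_i;\theta).
\]
The vector $\bg(\bz;\theta^*)$ has mean zero, and we denote its covariance matrix by $\bV_1$. The unconstrained estimator $\tilde\theta$ consists of a minimizer of $\sum_i\rho(y_i-\mu-\bx_i^\T\beta)$, the sample covariance matrix with divisor $n$, and the sample mean $\bar\bx$. It satisfies $G_n(\tilde\theta)=0$.

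Let $\hat\Delta$ be any consistent estimator of $\bV_1^{-1}$, and let $L_n(\theta)=G_n(\theta)^\T\hat\Delta G_n(\theta)$. The EHR estimator minimizes $L_n$ over a feasible set $\Theta_e\subseteq\cM$. We allow approximate minimization, so $\hat\theta_g$ denotes any estimator with
\begin{equation}\label{gmm}
\hat\theta_g\in\Theta_e,\qquad L_n(\hat\theta_g)\le\inf_{\theta\in\Theta_e}L_n(\theta)+o_p(n^{-1}).
\end{equation}

This definition involves no coordinates on $\cM$, but the limiting covariance is expressed in the coordinates $\zeta=(\mu,\eta,\Gamma,\Omega,\Omega_0,\mu_x)$, whose true value $\zeta^*$ is given by \eqref{setup}. To differentiate in $\zeta$ one must specify how $\Gamma_0$ moves with $\Gamma$. We take
\begin{equation}\label{env}
\env(\zeta)=\bigl(\mu,\ \Gamma\eta,\ \Gamma\Omega\Gamma^\T+\Gamma_0\Omega_0\Gamma_0^\T,\ \mu_x\bigr),
\qquad \Gamma_0=\bQ_\Gamma\Gamma_0^*,
\end{equation}
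for all $\zeta$ in a small Euclidean neighborhood of $\zeta^*$. The bases are not required to stay orthonormal. Clearly $\env(\zeta^*)=\theta^*$.

\section{Asymptotic Theory}

We work under the following conditions.
\begin{itemize}
\item[(i)] The set $\Theta_e\subseteq\cM$ contains every point of $\cM$ in some neighborhood of $\theta^*$.
\item[(ii)] $\ev\|\bx\|^4<\infty$, and the matrices $\bH=\ev[\psi'(\epsilon)\bw\bw^\T]$ and $\bV_1$ are positive definite.
\item[(iii)] Model \eqref{model} holds, $P(|\epsilon|=k)=0$, and $u=\dim\mathcal{E}_{\Sigma_x^*}(\beta^*)$.
\end{itemize}

\begin{remark}\label{conditions}
These conditions follow from the assumptions of ZCZ. Their feasible set is $\Theta\cap\cM$, where $\Theta$ is compact and has $\theta^*$ as an interior point, so (i) holds. Confining $\zeta$ to a compact neighborhood of $\zeta^*$ also preserves (i): by Lemma~\ref{krylov}, points of $\cM$ near $\theta^*$ have coordinates near $\zeta^*$, and this remains so after orthonormalizing the bases. Their condition (ii) includes $\ev\|\bx\|^4<\infty$, $\bV_1\succ0$, and full rank of the derivative of $\ev[\bg(\bz;\theta)]$ at $\theta^*$. By dominated convergence this derivative is
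\[
\bD=\mathrm{blockdiag}(-\bH,\ \bI_{p(p+1)/2},\ \bI_p),
\]
so full rank means $\bH\succ0$. Finally, they assume that $\epsilon$ has a continuous distribution and define $u$ as the dimension of the envelope, which gives (iii).
\end{remark}

We begin with the unconstrained estimator, whose limit appears in Theorem~1 of ZCZ. Let
\[
\bU_1=\mathrm{blockdiag}(\bH,\ \bI_{p(p+1)/2},\ \bI_p),\qquad \bJ=\bU_1\bV_1^{-1}\bU_1 .
\]

\begin{proposition}\label{huber}
Under conditions (ii) and (iii), $\sqrt n(\tilde\theta-\theta^*)\overset{d}\to N(0,\bJ^{-1})$. That is, $\bJ=\avar(\sqrt n\tilde\theta)^{-1}$.
\end{proposition}

The next statement contains Theorem~2 of ZCZ. It also covers the noncompact choice $\Theta_e=\cM$.

\begin{theorem}\label{main}
Under conditions (i)--(iii),
\[
\sqrt n(\hat\theta_g-\theta^*)\overset{d}\to N(0,\Lambda),\qquad
\Lambda=\Psi_1(\Psi_1^\T\bJ\Psi_1)^\dagger\Psi_1^\T,
\]
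where $\Psi_1$ is the Jacobian of $\env$ at $\zeta^*$. With the stars on the true values omitted,
{\small
\begin{equation}\label{psi}
\Psi_1=\begin{pmatrix}
1&0&0&0&0&0\\
0&\Gamma&\eta^\T\otimes\bI_p&0&0&0\\
0&0&2C_p(\Gamma\Omega\otimes\bI_p-\Gamma\otimes\Gamma_0\Omega_0\Gamma_0^\T)&C_p(\Gamma\otimes\Gamma)E_u&C_p(\Gamma_0\otimes\Gamma_0)E_{p-u}&0\\
0&0&0&0&0&\bI_p
\end{pmatrix}.
\end{equation}}%
Moreover, $\hat\theta_g-\theta^*=\Lambda\bJ(\tilde\theta-\theta^*)+o_p(n^{-1/2})$.
\end{theorem}

The matrix $\Pi=\Lambda\bJ$ equals $\bJ^{-1/2}\bP_{\bJ^{1/2}\Psi_1}\bJ^{1/2}$. It is therefore the orthogonal projection onto $\spn(\Psi_1)$ for the norm $\|v\|_{\bJ}=(v^\T\bJ v)^{1/2}$. To first order, the EHR error is thus a projection of the Huber regression error. This explains the efficiency comparison in Corollary~1 of ZCZ.

\begin{corollary}\label{eff}
Under conditions (i)--(iii), $\avar(\sqrt n\hat\theta_g)\preceq\avar(\sqrt n\tilde\theta)$.
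\end{corollary}

\begin{remark}
The matrices $\Omega^*$ and $\Omega_0^*$ may have eigenvalues in common. The minimality of $u$, however, cannot be dropped. Take $\beta^*=e_1$, the first coordinate vector of $\real^3$, and $\Sigma_x^*=\mathrm{diag}(1,2,3)$. The envelope has dimension one. If $u=2$ were used, then \eqref{setup} would hold both with $\Gamma^*=(e_1,e_2)$ and with $\Gamma^*=(e_1,e_3)$. For the first choice, $\spn(\Psi_1)$ contains the direction that changes $\beta_2$ alone. For the second it does not, since \eqref{diff} forces $(d\Sigma_x)_{21}=-d\beta_2$. As $\spn(\Lambda)=\spn(\Psi_1)$, the formula would assign two different limits to the same estimator.
\end{remark}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Conditions (ii) and (iii) are in force throughout. Since $\ev[\psi(\epsilon)\mid\bx]=0$, the first block of $\bg(\bz;\theta^*)$ is uncorrelated with the other two. The matrices $\bD$ and $\bU_1$ differ only in the sign of that block, so $\bD\bV_1^{-1}\bD=\bJ$. By the central limit theorem,
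\begin{equation}\label{clt}
\xi_n:=-\sqrt n\,\bD^{-1}G_n(\theta^*)\overset{d}\to N(0,\bJ^{-1}).
\end{equation}

\begin{lemma}\label{linear}
For any random sequence $\theta_n$, we have $G_n(\theta_n)=O_p(n^{-1/2})$ if and only if $\theta_n-\theta^*=O_p(n^{-1/2})$. In that case
\begin{equation}\label{expansion}
\sqrt n\,G_n(\theta_n)=\bD\{\sqrt n(\theta_n-\theta^*)-\xi_n\}+o_p(1).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{linear}]
Write $a=(\mu-\mu^*,\beta-\beta^*)$, $m=\mu_x-\mu_x^*$ and $\bar e=\bar\bx-\mu_x^*=O_p(n^{-1/2})$. Let $a_n$ and $m_n$ be the values of $a$ and $m$ at $\theta_n$. Direct subtraction gives
\begin{equation}\label{identity}
G_n(\theta)-G_n(\theta^*)=\begin{pmatrix}
-F_n(a)\\
\vech(\Sigma_x-\Sigma_x^*+\bar e m^\T+m\bar e^\T-mm^\T)\\
m
\end{pmatrix},
\end{equation}
where $F_n(a)=n^{-1}\sum_i\{\psi(\epsilon_i)-\psi(\epsilon_i-\bw_i^\T a)\}\bw_i$. The function $\psi$ is affine on every interval avoiding $\pm k$, and all its difference quotients lie in $[0,1]$. Hence, for all real $e$ and $t$,
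\[
|\psi(e)-\psi(e-t)-\psi'(e)t|\le|t|\,1\bigl\{\bigl||e|-k\bigr|\le|t|\bigr\}.
\]
With $\delta_n=n^{-1/4}$, it follows that
\begin{equation}\label{local}
\|F_n(a)-\bH a\|\le r_n\|a\|\qquad\text{whenever }\|a\|\le\delta_n,
\end{equation}
where
\[
r_n=\Bigl\|\frac1n\sum_{i=1}^n\psi'(\epsilon_i)\bw_i\bw_i^\T-\bH\Bigr\|
+\frac1n\sum_{i=1}^n\|\bw_i\|^2\,1\bigl\{\bigl||\epsilon_i|-k\bigr|\le\delta_n\|\bw_i\|\bigr\}.
\]
The first term is $o_p(1)$ by the law of large numbers. The mean of the second tends to zero by dominated convergence, because $P(|\epsilon|=k)=0$. Thus $r_n=o_p(1)$.

If $\theta_n-\theta^*=O_p(n^{-1/2})$, then \eqref{identity} and \eqref{local} give \eqref{expansion}, and in particular $G_n(\theta_n)=O_p(n^{-1/2})$.

Conversely, suppose that $G_n(\theta_n)=O_p(n^{-1/2})$. Then every block of \eqref{identity} is $O_p(n^{-1/2})$ at $\theta_n$. The third block gives this rate for $m_n$, and the second then gives it for $\Sigma_{x,n}-\Sigma_x^*$. For the first block, let $\lambda>0$ be the smallest eigenvalue of $\bH$. Write $a_n=\|a_n\|v$ with $\|v\|=1$, and put $\tau_n=\min(\|a_n\|,\delta_n)$. Since $\psi$ is nondecreasing, so is $t\mapsto v^\T F_n(tv)$. Therefore, by \eqref{local},
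\[
\|F_n(a_n)\|\ge v^\T F_n(a_n)\ge v^\T F_n(\tau_nv)\ge(\lambda-r_n)\tau_n .
\]
So $\tau_n=O_p(n^{-1/2})$. As $\sqrt n\,\delta_n\to\infty$, we have $\|a_n\|=\tau_n$ with probability tending to one, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{huber}]
Since $G_n(\tilde\theta)=0$, Lemma~\ref{linear} gives $\sqrt n(\tilde\theta-\theta^*)=\xi_n+o_p(1)$. Now use \eqref{clt}.
\end{proof}

\begin{lemma}\label{krylov}
\textup{(a)} Near $\zeta^*$, the map $\env$ is smooth and takes values in $\cM$. Its Jacobian at $\zeta^*$ is \eqref{psi}.

\textup{(b)} There is a smooth map $s$, defined on an open neighborhood of $\theta^*$, such that $s(\theta^*)=\zeta^*$ and $\env(s(\theta))=\theta$ for every $\theta\in\cM$ in that neighborhood.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{krylov}]
(a) Near $\zeta^*$, the matrices $\Gamma$ and $\Gamma_0=\bQ_\Gamma\Gamma_0^*$ have full column rank and span orthogonal complements, while $\Omega,\Omega_0\succ0$. So $\env$ is smooth, and the subspace $\spn(\Gamma)$ shows that $\env(\zeta)\in\cM$. Differentiating $\Gamma_0=\Gamma_0^*-\Gamma(\Gamma^\T\Gamma)^{-1}\Gamma^\T\Gamma_0^*$ at $\zeta^*$, where $\Gamma^{*\T}\Gamma_0^*=0$, gives $d\Gamma_0=-\Gamma^*(d\Gamma)^\T\Gamma_0^*$. Hence
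\begin{equation}\label{diff}
\begin{aligned}
d\beta&=\Gamma^*d\eta+(d\Gamma)\eta^*,\\
d\Sigma_x&=N+N^\T+\Gamma^*(d\Omega)\Gamma^{*\T}+\Gamma_0^*(d\Omega_0)\Gamma_0^{*\T},
\end{aligned}
\end{equation}
where $N=(d\Gamma)\Omega^*\Gamma^{*\T}-\Gamma_0^*\Omega_0^*\Gamma_0^{*\T}(d\Gamma)\Gamma^{*\T}$. The rule $\ve(AXB)=(B^\T\otimes A)\ve(X)$ turns \eqref{diff} into \eqref{psi}.

(b) Consider the Krylov matrix
\[
K(\theta)=(\beta,\ \Sigma_x\beta,\ \dots,\ \Sigma_x^{u-1}\beta)\in\real^{p\times u}.
\]
The envelope is the smallest $\Sigma_x^*$-invariant subspace containing $\beta^*$, so it is spanned by the vectors $(\Sigma_x^*)^j\beta^*$, $j\ge0$. Once one of these vectors lies in the span of its predecessors, all later ones lie in that span too. The envelope has dimension $u$, so the first $u$ vectors form a basis. Thus $\Gamma^*=K(\theta^*)R$ for an invertible $u\times u$ matrix $R$.

For $\theta$ near $\theta^*$, put $\Gamma=K(\theta)R$ and $\Gamma_0=\bQ_\Gamma\Gamma_0^*$. Both have full column rank by continuity. Define
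\[
s(\theta)=\bigl(\mu,\ \Gamma^\dagger\beta,\ \Gamma,\ \Gamma^\dagger\Sigma_x\Gamma^{\dagger\T},\ \Gamma_0^\dagger\Sigma_x\Gamma_0^{\dagger\T},\ \mu_x\bigr).
\]
This map is smooth, $s(\theta^*)=\zeta^*$, and
\[
\env(s(\theta))=\bigl(\mu,\ \bP_\Gamma\beta,\ \bP_\Gamma\Sigma_x\bP_\Gamma+\bQ_\Gamma\Sigma_x\bQ_\Gamma,\ \mu_x\bigr).
\]
If $\theta\in\cM$, some $u$-dimensional subspace contains $\beta$ and reduces $\Sigma_x$. It contains the $u$ independent columns of $K(\theta)$, so it equals $\spn(\Gamma)$. The right side of the last display is then $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The maps $\env$ and $s$ are used only on events of probability tending to one, on which their arguments lie in the neighborhoods of Lemma~\ref{krylov}.

Let $t_n=O_p(1)$ be any random sequence, and put $\theta_n=\env(\zeta^*+t_n/\sqrt n)$. By Lemma~\ref{krylov}(a) and condition~(i), $\theta_n\in\Theta_e$ with probability tending to one, and
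\begin{equation}\label{taylor}
\sqrt n(\theta_n-\theta^*)=\Psi_1t_n+o_p(1).
\end{equation}
Lemma~\ref{linear} gives $\sqrt nG_n(\theta_n)=\bD(\Psi_1t_n-\xi_n)+o_p(1)$. Since $\bD\hat\Delta\bD\to\bJ$ in probability, and $\Pi$ is the $\bJ$-orthogonal projection onto $\spn(\Psi_1)$,
\begin{equation}\label{pyth}
\begin{aligned}
nL_n(\theta_n)&=\|\Psi_1t_n-\xi_n\|_{\bJ}^2+o_p(1)\\
&=\|\Psi_1t_n-\Pi\xi_n\|_{\bJ}^2+\|\xi_n-\Pi\xi_n\|_{\bJ}^2+o_p(1).
\end{aligned}
\end{equation}

We apply this to two sequences. First, $\theta^*\in\Theta_e$, so \eqref{gmm} gives $L_n(\hat\theta_g)\le L_n(\theta^*)+o_p(n^{-1})=O_p(n^{-1})$. The limit of $\hat\Delta$ is positive definite, so $G_n(\hat\theta_g)=O_p(n^{-1/2})$. Lemma~\ref{linear} now gives $\hat\theta_g-\theta^*=O_p(n^{-1/2})$. By Lemma~\ref{krylov}(b), the sequence
\[
\hat t_n=\sqrt n\{s(\hat\theta_g)-\zeta^*\}
\]
is $O_p(1)$, and the corresponding $\theta_n$ is $\hat\theta_g$. Second, the sequence
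\[
\check t_n=(\Psi_1^\T\bJ\Psi_1)^\dagger\Psi_1^\T\bJ\xi_n
\]
is $O_p(1)$ and satisfies $\Psi_1\check t_n=\Pi\xi_n$. Call the corresponding point $\check\theta_n$.

Subtract the two instances of \eqref{pyth}. Since $\check\theta_n$ is feasible with probability tending to one, \eqref{gmm} yields
\[
\|\Psi_1\hat t_n-\Pi\xi_n\|_{\bJ}^2=n\{L_n(\hat\theta_g)-L_n(\check\theta_n)\}+o_p(1)\le o_p(1).
\]
By \eqref{taylor} and the proof of Proposition~\ref{huber},
\[
\sqrt n(\hat\theta_g-\theta^*)=\Pi\xi_n+o_p(1)=\Pi\sqrt n(\tilde\theta-\theta^*)+o_p(1).
\]
By \eqref{clt}, the limit is normal with mean zero and covariance matrix $\Pi\bJ^{-1}\Pi^\T=\Lambda\bJ\Lambda=\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{eff}]
As in ZCZ, $\bJ^{-1}-\Lambda=\bJ^{-1/2}\bQ_{\bJ^{1/2}\Psi_1}\bJ^{-1/2}\succeq0$.
\end{proof}

\end{document}
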